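# Ordered partitions and data-processing divergences between Dirichlet processes with nonatomic parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two Dirichlet processes with nonatomic parameters are compared through the laws of the probabilities of $k$ cells. We prove that every partition is dominated, in Blackwell's sense, by one whose $k$ cells are ordered by the density of one parameter with respect to the other. The total masses are arbitrary, and the result holds both before and after observing any sample. Hence, for every $k$ and every divergence satisfying the data processing inequality, the largest divergence over all partitions can be computed from the concentration function. Ruggeri (2010) treated two cells and the Hellinger and Kullback-Leibler cases. For mutually absolutely continuous parameters and Rényi divergences of order at most one, we also find the growth rate in $k$ and the limit of the posterior distance, which is positive unless the parameters coincide.

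**Keywords:** Bayesian robustness · Blackwell order · Concentration function · Dirichlet process · Infinite divisibility.

**Mathematics Subject Classification:** Primary 62F15 · Secondary 62B15, 62F35.

## 1. Introduction

Sensitivity analysis for a Dirichlet process (Ferguson, 1973) requires a way of comparing processes with different parameters. Their full laws are of little help: by the results of Korwar and Hollander (1973), distinct nonatomic parameters on a standard Borel space give mutually singular laws. Ruggeri (2010) therefore compared the laws of $P(A)$ and $Q(A)$ and took the supremum over $A$. His Theorem 3.2 reduces this supremum, for the Hellinger distance, to a search along the concentration function of Cifarelli and Regazzini (1987). His Theorem 3.10 does the same for the Kullback-Leibler divergence when the total masses agree. He proposed finer partitions and other distances as topics for further work. Other approaches study the sensitivity of density estimates (Nieto-Barajas and Prünster, 2009) or transport distances between random measures (Catalano and Lavenant, 2023).

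Here we obtain the reduction for any number of cells and any divergence that Markov kernels cannot increase. It holds for priors with nonatomic parameters and for their posteriors. In fact, a given partition can be replaced by one ordered partition that is at least as good for all these divergences simultaneously.

The closest result for several cells that we know of is due to Tsitsiklis (1993), who showed that likelihood ratio quantizers maximise the Ali-Silvey divergences between two vectors of cell probabilities. Those divergences are convex in the cell masses. Divergences between Dirichlet laws are not, because a cell of vanishing mass can keep a positive contribution. We work instead with Lévy densities attached to the log-likelihood ratio, and show that an exchange between two cells can increase them pointwise.

Section 2 contains the definitions and Section 3 the main theorem. We then consider classes of parameters (Section 4), the effect of the number of cells (Section 5) and posterior distances (Section 6), where two limit statements of Ruggeri (2010) are corrected. Section 7 discusses the scope of the results.

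## 2. Definitions

Let $(\mathcal X,\mathcal A)$ be a measurable space with measurable singletons. Unless stated otherwise, all parameters are finite, nonnull, countably additive and **nonatomic** measures. Let $P$ and $Q$ be Dirichlet processes with parameters $\eta_1$ and $\eta_2$, of total masses $\beta_1$ and $\beta_2$.

Fix $n\ge0$ and any points $Z_1,\dots,Z_n$, with ties allowed. The updated processes $P_n$ and $Q_n$ have parameters $\eta_j+\sum_l\delta_{Z_l}$, $j=1,2$, so that $P_0=P$ and $Q_0=Q$. We write $\mathrm{Dir}$ for the Dirichlet distribution, in which a coordinate with zero parameter vanishes a.s. Partitions are measurable and may have empty cells.

Let $h$ be the density of the absolutely continuous part of $\eta_2$ with respect to (w.r.t.) $\eta_1$. Set $h=\infty$ on an $\eta_1$-null set carrying the singular part.

**Definition 2.1** The concentration function (c.f.) of $\eta_2$ w.r.t. $\eta_1$ is
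$$\varphi(x)=\int_0^x\inf\{c:\eta_1(h\le c)\ge y\}\,dy,\qquad 0\le x\le\beta_1 .$$

This is the function of Cifarelli and Regazzini (1987), written for finite measures. It is convex, and for $c<\infty$ the definition gives
$$1_{\{h<c\}}\le\zeta\le1_{\{h\le c\}}\quad\Longrightarrow\quad\int\zeta\,d\eta_2=\varphi\Big(\int\zeta\,d\eta_1\Big).\tag{1}$$

A *pair* $E=(\mu_1,\mu_2)$ consists of two probability measures on a standard Borel space. We write $E\succeq E'$ if $E'=(\mu_1K,\mu_2K)$ for some Markov kernel $K$, and $E\simeq E'$ if each pair dominates the other. Products of pairs are taken componentwise, so $E\otimes G\succeq E$.

**Definition 2.2** A divergence is a function $D$ from pairs to $[0,\infty]$ such that $E\succeq E'$ implies $D(E)\ge D(E')$.

Neither convexity nor continuity is required. Total variation, the other Ali-Silvey-Csiszár divergences and the Rényi divergences are all included. If $\mu_1,\mu_2$ have densities $p,q$ w.r.t. a dominating measure, put
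$$H_t(E)=\int p^{1-t}q^t,\qquad D_t(E)=-\frac{\log H_t(E)}{t(1-t)},\qquad 0<t<1 .$$
These rescaled Rényi divergences are completed by the Kullback-Leibler divergences $D_0=\int p\log(p/q)$ and $D_1=\int q\log(q/p)$. The Hellinger distance equals $\{2-2\exp(-D_{1/2}/4)\}^{1/2}$.

A *randomised partition* is a vector $\xi=(\xi_1,\dots,\xi_k)$ of nonnegative measurable functions with sum one. We shall use Blackwell's theorem on dichotomies in the following form; see Blackwell (1953) and Torgersen (1991).

**Theorem 2.3** Let $\tilde\eta_1,\tilde\eta_2$ have masses $\beta_1,\beta_2$ and c.f. $\tilde\varphi\le\varphi$. For every partition $A_1,\dots,A_k$ there is a randomised partition $\xi$ such that $\int\xi_i\,d\tilde\eta_j=\eta_j(A_i)$ for all $i$ and $j$.

After normalisation, the hypothesis is the usual one: at each level, the most powerful test between $\tilde\eta_1$ and $\tilde\eta_2$ is at least as powerful as that between $\eta_1$ and $\eta_2$.

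## 3. Distance Between Dirichlet Processes on Finite Partitions

**Definition 3.1** For a divergence $D$ and $k\ge2$, let
$$d_{D,k}(P_n,Q_n)=\sup_{A_1,\dots,A_k}D\big(\mathcal L(P_n(A_1),\dots,P_n(A_k)),\ \mathcal L(Q_n(A_1),\dots,Q_n(A_k))\big),$$
where $\mathcal L$ denotes the law and the supremum is over partitions. We write $d_{t,k}$ when $D=D_t$.

Let $\mathcal N_k$ be the finite set of count vectors $\nu=(\nu_1,\dots,\nu_k)$ obtained by assigning each distinct observed value, with its multiplicity, to one of $k$ cells. For $n=0$ it contains only the zero vector.

An *allocation* is a randomised partition $\xi$ together with some $\nu\in\mathcal N_k$. Its cell masses are
$$v_i=(a_i,b_i)=\Big(\int\xi_i\,d\eta_1,\int\xi_i\,d\eta_2\Big),$$
and its pair is
$$E(v,\nu)=\big(\mathrm{Dir}(a_1+\nu_1,\dots,a_k+\nu_k),\ \mathrm{Dir}(b_1+\nu_1,\dots,b_k+\nu_k)\big).$$
Every pair in Definition 3.1 has this form.

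Let $\mathcal T_k$ be the set of vectors $x$ with $0=x_0\le x_1\le\dots\le x_k=\beta_1$. Define
$$v_i(x)=\big(x_i-x_{i-1},\ \varphi(x_i)-\varphi(x_{i-1})\big)\quad(i<k),\qquad v_k(x)=\big(\beta_1-x_{k-1},\ \beta_2-\varphi(x_{k-1})\big).$$
By (1), these are the masses of an *ordered partition*, obtained by cutting $\mathcal X$ at increasing values of $h$. Nonatomicity allows a level set of $h$ to be divided where necessary. It also allows the observed points to be moved between cells without changing any mass. Thus
$$E(v(x),\nu)\ \text{ comes from a partition, for all }x\in\mathcal T_k,\ \nu\in\mathcal N_k.\tag{2}$$

### 3.1 Comparison of Dirichlet pairs

Write $\mathbf 1=(1,1)$. For $v=(a,b)\in[0,\infty)^2$, call $u=u(v)=a-b$ the *gap* of $v$. For $s\ne0$ define
$$\lambda_v(s)=\frac{e^{-as/u}}{1-e^{-s/u}}=\sum_{j\ge0}e^{-(a+j)s/u}\quad\text{if }su>0,\qquad\lambda_v(s)=0\quad\text{otherwise}.\tag{3}$$
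Where $su>0$, this is strictly decreasing in $a$ for fixed $u$, and strictly increasing in $|u|$ for fixed $a$. The *profile* of an allocation is
$$\Lambda_{v,\nu}=\sum_{i=1}^k\lambda_{v_i+\nu_i\mathbf 1}.$$

For $a,b>0$ put
$$r_t(a,b)=\frac{(1-t)\log\Gamma(a)+t\log\Gamma(b)-\log\Gamma((1-t)a+tb)}{t(1-t)},\qquad\kappa_t(s)=\frac{1-t+te^s-e^{ts}}{t(1-t)} .$$
Both are extended by continuity to $t=0,1$, and we set $r_t(0,0)=0$.

Sums of the kernels (3) were used by Karp and Prilepkina (2016, Lemma 1) to study complete monotonicity of ratios of gamma functions. The next lemma is the corresponding calculation in our setting.

**Lemma 3.2** For $t\in[0,1]$ and $v\in(0,\infty)^2$, we have $\kappa_t\ge0$ and
$$r_t(v)=\int_{\mathbb R}\kappa_t(s)\lambda_v(s)\frac{ds}{|s|}.\tag{4}$$
If $\eta_1$ and $\eta_2$ are mutually absolutely continuous, then every allocation satisfies
$$D_t(E(v,\nu))=\sum_{i=1}^kr_t(v_i+\nu_i\mathbf 1)-r_t(\beta_1+n,\beta_2+n).\tag{5}$$

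**Proof** Let $J_t(\tau)=\min\{\tau/t,(1-\tau)/(1-t)\}$, with $J_0(\tau)=1-\tau$ and $J_1(\tau)=\tau$. For $f\in C^2[0,1]$, integration by parts gives
$$(1-t)f(0)+tf(1)-f(t)=t(1-t)\int_0^1J_t(\tau)f''(\tau)\,d\tau.$$
With $\Psi=\Gamma'/\Gamma$, it follows that
$$r_t(a,b)=u^2\int_0^1J_t(\tau)\Psi'(a-\tau u)\,d\tau,\qquad\kappa_t(s)=s^2\int_0^1J_t(\tau)e^{\tau s}\,d\tau.\tag{6}$$
If $u=0$, both sides of (4) vanish. Otherwise, insert $\Psi'(z)=\int_0^\infty ye^{-zy}(1-e^{-y})^{-1}dy$ in (6), substitute $s=uy$ and apply Tonelli's theorem. This gives (4).

Under mutual absolute continuity, the coordinates of $v_i+\nu_i\mathbf 1$ are both positive or both zero. The two Dirichlet laws therefore have positive densities on the same face of the simplex. The Dirichlet integral gives (5) for $0<t<1$, and differentiating it at $t=0,1$ gives the remaining cases. ■

The construction in the next proof is that of an infinitely divisible experiment; see Janssen, Milbrodt and Strasser (1985).

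**Lemma 3.3** Let $\eta_1$ and $\eta_2$ be mutually absolutely continuous. If two allocations satisfy $\Lambda_{w,\nu'}\ge\Lambda_{v,\nu}$, then $E(w,\nu')\simeq E(v,\nu)\otimes G$ for some pair $G$.

**Proof** Consider the nonnegative measure
$$N(ds)=\{\Lambda_{w,\nu'}(s)-\Lambda_{v,\nu}(s)\}\,ds/|s|.$$
By (4), it integrates $\kappa_{1/2}(s)=2(e^{s/2}-1)^2$. Hence $N$ is a Lévy measure and $\int_1^\infty e^sN(ds)<\infty$.

Let $S$ be infinitely divisible, with Lévy measure $N$ and no Gaussian part. The last integrability condition extends the Lévy-Khintchine formula to $\mathbb Ee^{tS}$ for $0\le t\le1$ (Sato, 1999, Theorem 25.17). Choose the drift so that $\mathbb Ee^S=1$. Then
$$\log\mathbb Ee^{tS}=\int\{e^{ts}-1-t(e^s-1)\}N(ds)=-t(1-t)\int\kappa_t\,dN .$$
Let $\mu$ be the law of $S$ and put $G=(\mu(ds),e^s\mu(ds))$. By (4) and (5),
$$H_t(E(w,\nu'))=H_t(E(v,\nu))\,H_t(G)=H_t(E(v,\nu)\otimes G),\qquad0<t<1 .$$

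Each of $E(w,\nu')$ and $E(v,\nu)\otimes G$ consists of mutually absolutely continuous measures. For such a pair, $H_t$ is the moment generating function of $\log(q/p)$ under the first measure. The two log-likelihood ratios thus have the same law under the first measures. Multiplying this law by $e^s$ shows that they also have the same law under the second measures. By sufficiency, a pair on a standard Borel space is equivalent to the pair of laws of its log-likelihood ratio, and the claim follows. ■

### 3.2 Exchange between two cells

The following lemma is the central step. Its last case uses a finite transfer between the cells, whereas the others use small perturbations.

**Lemma 3.4** Let $C\subset[0,\infty)^2$ be convex, with $0\in C$. Let $v_1,v_2$ be interior points of $C$ such that $C=v_1+v_2-C$, and suppose that their gaps $u_1,u_2$ are not both zero. Let $\nu_1,\nu_2$ be nonnegative integers. Then there are $w_1,w_2\in C$ with $w_1+w_2=v_1+v_2$, and
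$$(\nu_1',\nu_2')\in\{(\nu_1,\nu_2),\ (0,\nu_1+\nu_2),\ (\nu_1+\nu_2,0)\},$$
such that:

(i) $u(w_i)=c_iu_i$ for some $c_i\ge1$, $i=1,2$;

(ii) $\lambda_{w_1+\nu_1'\mathbf 1}+\lambda_{w_2+\nu_2'\mathbf 1}\ge\lambda_{v_1+\nu_1\mathbf 1}+\lambda_{v_2+\nu_2\mathbf 1}$ everywhere, with strict inequality at $s=1$ or at $s=-1$.

**Proof** By the symmetry of $C$, it suffices to choose $w_1\in C$ and put $w_2=v_1+v_2-w_1$. Every point close enough to $v_1$ is available. The counts are left unchanged unless we say otherwise.

If $u_1u_2<0$, keep $a_1,a_2$ fixed and change $b_1$ slightly so that $|u_1|$ increases. Then $|u_2|$ increases too, and (3) gives (ii).

If one gap vanishes, say $u_2=0$, take $w_1=v_1-\theta\mathbf 1$ with small $\theta>0$. The gaps are unchanged and $a_1$ decreases, so (3) again gives (ii).

Now suppose $u_1u_2>0$. Label the cells so that $\rho=u_1/u_2\in(0,1]$, and put
$$\varepsilon=a_1+\nu_1-\rho(a_2+\nu_2).$$
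We shall transfer $\theta\mathbf 1$ from $v_1+\nu_1\mathbf 1$ to $v_2+\nu_2\mathbf 1$, which preserves both gaps. Only values of $s$ with $su_1>0$ matter. For such $s$, let $y_i=s/u_i$, so that $0<y_2=\rho y_1\le y_1$. After the transfer, the sum of the two kernels at $s$ equals $e^{-(a_2+\nu_2)y_2}F(\theta)$, where
$$F(\theta)=\frac{e^{(\theta-\varepsilon)y_1}}{1-e^{-y_1}}+\frac{e^{-\theta y_2}}{1-e^{-y_2}} .$$
The function $F$ is strictly convex, and
$$F'(0)=\omega(y_1)e^{-\varepsilon y_1}-\omega(y_2),\qquad\omega(y)=\frac y{1-e^{-y}} .$$
Here $\omega$ is increasing and $\omega(y)e^{-y}<1<\omega(y)$. We need an admissible $\theta$, independent of $s$, with $F(\theta)>F(0)$.

*Case $\varepsilon\le0$.* Then $F'(0)\ge0$, so $F(\theta)>F(0)$ for all $\theta>0$. Take $w_1=v_1-\theta\mathbf 1$ with small $\theta>0$.

*Case $\varepsilon\ge1$.* Then $F'(0)<0$, so $F(\theta)>F(0)$ for all $\theta<0$. Take $w_1=v_1-\theta\mathbf 1$ with $\theta<0$ close to zero.

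*Case $0<\varepsilon<1$.* We have
$$F(\varepsilon)-F(0)=\frac{1-e^{-\varepsilon y_1}}{1-e^{-y_1}}-\frac{1-e^{-\varepsilon y_2}}{1-e^{-y_2}}\ge0 ,$$
because the chord slope $(1-z^\varepsilon)/(1-z)$ of the concave function $z^\varepsilon$ decreases on $(0,1)$. By strict convexity, $F(\theta)>F(0)$ for every $\theta>\varepsilon$. It remains to realise such a transfer.

If $\nu_1\ge1$, keep $v_1,v_2$ and take the counts $(0,\nu_1+\nu_2)$. This is the transfer $\theta=\nu_1>\varepsilon$.

If $\nu_1=0$, comparing first coordinates and gaps shows that
$$v_1-(\varepsilon+\rho\nu_2)\mathbf 1=\rho v_2 .$$
This point is interior to $C$, since $v_2$ is interior, $0\in C$ and $0<\rho\le1$. The point $v_1-\varepsilon\mathbf 1$ lies on the segment from $v_1$ to $\rho v_2$, so it is also interior. Thus $w_1=v_1-\theta\mathbf 1\in C$ for some $\theta>\varepsilon$. ■

### 3.3 Reduction to the concentration function

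**Theorem 3.5** Let $\eta_1,\eta_2$ be nonatomic, $k\ge2$ and $n\ge0$. For every allocation, and in particular every partition, with masses $v$ and counts $\nu$, there exist $x\in\mathcal T_k$, $\nu'\in\mathcal N_k$ and a pair $G$ such that
$$E(v(x),\nu')\simeq E(v,\nu)\otimes G.\tag{7}$$
Consequently, for every divergence $D$,
$$d_{D,k}(P_n,Q_n)=\max_{\nu\in\mathcal N_k}\ \sup_{x\in\mathcal T_k}D\big(E(v(x),\nu)\big).\tag{8}$$
For the priors, this reads $d_{D,k}(P,Q)=\sup_{x\in\mathcal T_k}D(E(v(x),0))$.

**Proof** Equation (8) follows from (2) and (7), so we prove (7).

Suppose first that the parameters are not mutually absolutely continuous. If $\eta_1(h=0)>0$, take $x_1=\eta_1(h=0)$ and place all observations in the last cell. Otherwise $\varphi(\beta_1)<\beta_2$, and we take $x_{k-1}=\beta_1$ and place all observations in the first cell. In either case, one coordinate is a.s. zero under one Dirichlet law and a.s. positive under the other. The two laws are then mutually singular. All mutually singular pairs are equivalent, so (7) holds with $G$ mutually singular.

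From now on the parameters are mutually absolutely continuous. By Lemma 3.3, it is enough to find $x$ and $\nu'$ with $\Lambda_{v(x),\nu'}\ge\Lambda_{v,\nu}$. Merging all cells with zero gap leaves the profile unchanged, and empty cells can be added at the end. We may therefore assume that at most one cell has zero gap.

*Step 1: an extremal allocation.* Randomised partitions form a weak-star compact subset of $L^\infty(\eta_1)^k$. Since $1,h\in L^1(\eta_1)$, their mass vectors form a compact set $\mathcal R\subset\mathbb R^{2k}$. Let $\mathcal K$ consist of those $(w,\nu')\in\mathcal R\times\mathcal N_k$ for which
$$u(w_i)\in\{c\,u(v_i):c\ge1\}\ \text{ for all }i,\qquad\Lambda_{w,\nu'}\ge\Lambda_{v,\nu}.$$
The first condition defines a closed set on which each gap is either identically zero or bounded away from zero. On this set, $\Lambda_{w,\nu'}(s)$ is continuous in $w$ for every $s\ne0$. Hence $\mathcal K$ is compact, and it contains $(v,\nu)$.

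Choose $(w,\nu')\in\mathcal K$ maximising $\Lambda_{w,\nu'}(1)+\Lambda_{w,\nu'}(-1)$, and let $\xi$ be a randomised partition with masses $w$.

*Step 2: any two cells are separated by $h$.* Take $i\ne j$ with $w_i,w_j\ne0$, and put
$$C=\Big\{\Big(\int\zeta\,d\eta_1,\int\zeta\,d\eta_2\Big):0\le\zeta\le\xi_i+\xi_j\Big\}.$$
This set is convex, contains $0$ and equals $w_i+w_j-C$. If $w_i$ were interior to $C$, so would be $w_j$. Lemma 3.4 would then produce a point of $\mathcal K$ with a strictly larger objective, which is impossible.

Thus $C$ has a supporting line at $w_i$. In other words, for some $(\alpha_1,\alpha_2)\ne(0,0)$, the function $\xi_i$ maximises $\int\zeta(\alpha_1+\alpha_2h)\,d\eta_1$ over $0\le\zeta\le\xi_i+\xi_j$. It follows that $\xi_j=0$ a.e. on $\{\alpha_1+\alpha_2h>0\}$ and $\xi_i=0$ a.e. on $\{\alpha_1+\alpha_2h<0\}$. Both cells are nonnull, so $\alpha_2\ne0$. With $c=-\alpha_1/\alpha_2$, one of the two cells is carried by $\{h\le c\}$ and the other by $\{h\ge c\}$.

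*Step 3: ordering.* Relabel the nonnull cells in nondecreasing order of the means $\int h\xi_i\,d\eta_1/\int\xi_i\,d\eta_1$. Put the null cells last and permute the counts accordingly.

For nonnull cells $i<j$, the essential supremum of $h$ on $\{\xi_i>0\}$ is at most its essential infimum on $\{\xi_j>0\}$. Indeed, if Step 2 separates them in the opposite direction, the order of the means forces $h=c$ a.e. on both.

Each partial sum $\xi_1+\dots+\xi_i$ therefore either equals one a.e. or satisfies the hypothesis of (1) a.e. Setting $x_i=\int(\xi_1+\dots+\xi_i)\,d\eta_1$, we obtain $w=v(x)$. ■

For $k=2$ and $n=0$, the Hellinger distance and the divergence $D_0$ give the formulas of Theorems 3.2 and 3.10 in Ruggeri (2010).

**Remark 3.6** For parameters with atoms and $n=0$, the inequality "$\le$" in (8) remains true. To see this, apply the theorem to the products of $\eta_1,\eta_2$ with Lebesgue measure on $[0,1]$, which have the same c.f. Equality can fail, even for two cells and the Hellinger distance. On a one-point space with $\beta_1\ne\beta_2$, the left side is zero and the right side is positive.

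## 4. Distance Over Classes of Parameters

We next compare the distances produced by different c.f.'s. Let $\tilde P,\tilde Q$ have nonatomic parameters $\tilde\eta_1,\tilde\eta_2$ on $\mathcal X$, with masses $\beta_1,\beta_2$ and c.f. $\tilde\varphi$. They are updated with the same observations as $P,Q$.

**Theorem 4.1**

(a) If $\tilde\varphi\le\varphi$, then $d_{D,k}(P_n,Q_n)\le d_{D,k}(\tilde P_n,\tilde Q_n)$ for all $D$, $k$ and $n$.

(b) Suppose that $\beta_1=\beta_2=\beta$, that $\eta_1,\eta_2$ are mutually absolutely continuous, and that so are $\tilde\eta_1,\tilde\eta_2$. If $d_{D,2}(P,Q)\le d_{D,2}(\tilde P,\tilde Q)$ for every divergence $D$, then $\tilde\varphi\le\varphi$.

**Proof** (a) By Theorem 2.3, the pair of any partition for $\eta_1,\eta_2$ is the pair of an allocation for $\tilde\eta_1,\tilde\eta_2$. Apply (7) and (2) to that allocation.

(b) Fix $x\in(0,\beta)$. Since $\tilde\varphi(x)\le x$, we may assume $\varphi(x)<x$. Let $E$ be the pair of the ordered two-cell partition with cut point $x$. Its ratios $\sigma_i=b_i/a_i$ satisfy $0<\sigma_1<1<\sigma_2$.

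Define $D(E')=1$ if $E'\succeq E$, and $D(E')=0$ otherwise. This is a divergence, and $d_{D,2}(P,Q)=1$. By the hypothesis and (8), some ordered two-cell partition for $\tilde\eta_1,\tilde\eta_2$ has a pair $\tilde E\succeq E$. Its two laws must differ, so its cells are nonnull and its ratios satisfy $\tilde\sigma_1<1<\tilde\sigma_2$.

For $t\notin[0,1]$, Jensen's inequality shows that $\int p^{1-t}q^t$ is at least as large for $\tilde E$ as for $E$. For $E$ it is a beta integral, which diverges exactly when $(1-t)a_i+tb_i\le0$ for some $i$, that is, when $1-1/t\in[\sigma_1,\sigma_2]$. The analogous statement holds for $\tilde E$. Hence $[\sigma_1,\sigma_2]\subset[\tilde\sigma_1,\tilde\sigma_2]$. Since $\tilde\varphi$ lies below its chords,
$$\tilde\varphi(x)\le\max\{\tilde\sigma_1x,\ \beta-\tilde\sigma_2(\beta-x)\}\le\max\{\sigma_1x,\ \beta-\sigma_2(\beta-x)\}=\varphi(x).\qquad■$$

Part (a) applies to the neighbourhoods defined through the c.f. by Fortini and Ruggeri (1994).

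**Corollary 4.2** Let $g$ be continuous, convex and nondecreasing on $[0,\beta_1]$, with $g(0)=0$ and $g(\beta_1)=\beta_2$. Fix $\eta_1$, and let $\eta_2$ range over the nonatomic measures of mass $\beta_2$ with c.f. $\varphi\ge g$. A single member of this class maximises $d_{D,k}(P_n,Q_n)$ for all $D$, $k$ and all samples. The maximum is given by (8) with $g$ in place of $\varphi$.

**Proof** Since $\eta_1$ is nonatomic, some measurable $U$ maps it to Lebesgue measure on $[0,\beta_1]$. The measure with density $g'(U)$ w.r.t. $\eta_1$ has c.f. $g$. Apply Theorem 4.1(a). ■

## 5. Distance and Number of Cells

In this section and the next, $t\in[0,1]$ and the nonatomic parameters are mutually absolutely continuous. Ruggeri (2010, Theorem 3.8) showed that the Hellinger distance is nondecreasing in $k$. We determine the rate. Put
$$\ell_t(z)=\frac{\log(1-t+tz)-t\log z}{t(1-t)},\qquad L_t=\operatorname*{ess\,sup}\ell_t(h),\qquad\Delta=\int|1-h|\,d\eta_1,$$
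with $\ell_0(z)=z-1-\log z$ and $\ell_1(z)=\ell_0(1/z)$. Since $\ell_t'(z)=(z-1)/\{z(1-t+tz)\}$, the function $\ell_t$ decreases to zero on $(0,1]$ and increases on $[1,\infty)$. In particular, $L_t>0$ unless $\eta_1=\eta_2$.

The identity $\Gamma(z+1)=z\Gamma(z)$ gives
$$r_t(v)=\ell_t(b/a)+r_t(v+\mathbf 1),\qquad v=(a,b)\in(0,\infty)^2.\tag{9}$$
Because $\Psi'$ is decreasing and convex, (6) shows that $\theta\mapsto r_t(v+\theta\mathbf 1)$ is nonincreasing and convex on $[0,\infty)$. Also, $\int_0^1J_t=1/2$ and $\Psi'(\theta)\le\theta^{-1}+\theta^{-2}$, so
$$0\le r_t(v+\theta\mathbf 1)\le u(v)^2/\theta,\qquad\theta\ge1 .\tag{10}$$
For $v=0$ this function of $\theta$ is identically zero.

**Theorem 5.1** For every $k\ge2$, every $n\ge0$ and every sample,
$$(k-1)L_t\le d_{t,k}(P_n,Q_n)\le kL_t+\Delta^2 .$$
Thus the distance is finite if and only if $h$ is essentially bounded away from $0$ and $\infty$, and $d_{t,k}(P_n,Q_n)/k\to L_t$ as $k\to\infty$.

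**Proof** For a nonnull cell, $b_i/a_i$ is an average of $h$, so $\ell_t(b_i/a_i)\le L_t$. By (9) and (10),
$$r_t(v_i+\nu_i\mathbf 1)\le r_t(v_i)\le L_t+u(v_i)^2.$$
The upper bound follows from (5) and $\sum_i|u(v_i)|\le\Delta$.

For the lower bound, let $c<L_t$. There is a compact interval $I\subset(0,\infty)$ on which $\ell_t>c$ and for which $\eta_1(h\in I)>0$. Choose $k-1$ disjoint nonnull subsets of $\{h\in I\}$ containing no observation, and let the last cell be the complement of their union. By (9), each of the first $k-1$ terms in (5) exceeds $c$. As the masses of these cells tend to zero, the last term of the sum tends to $r_t(\beta_1+n,\beta_2+n)$. Hence $d_{t,k}(P_n,Q_n)\ge(k-1)c$.

The finiteness criterion follows because $\ell_t$ is unbounded at both $0$ and $\infty$. ■

For a density bounded class, the optimisation in (8) can be solved exactly.

**Theorem 5.2** Let $\eta_1$ have mass $\beta$, and let $0<m<1<M<\infty$. Put
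$$x_*=\beta\frac{M-1}{M-m},\qquad v_-=x_*\,(1,m),\qquad v_+=(\beta-x_*)\,(1,M).$$
As $\eta_2$ ranges over the measures of mass $\beta$ with $m\eta_1\le\eta_2\le M\eta_1$,
$$\max_{\eta_2}d_{t,k}(P,Q)=r_t(v_-)+r_t(v_+)+(k-2)\max\{\ell_t(m),\ell_t(M)\}.$$
The maximum is attained when $h$ takes only the values $m$ and $M$.

**Proof** Every c.f. in the class is at least $g(x)=\max\{mx,\beta-M(\beta-x)\}$, with equality for the two-valued densities. By Theorems 3.5 and 4.1 and by (5), we must find the supremum of $\sum_ir_t(v_i(x))$ for $\varphi=g$. Discard empty intervals. If only one interval remains, the sum is zero, so suppose there are at least two.

We first arrange for $x_*$ to be a cut point. Suppose $x_{i-1}<x_*<x_i$. The gap of cell $i$ is the increment of $x-g(x)$ over $[x_{i-1},x_i]$. This function vanishes at $0$ and $\beta$, increases strictly up to $x_*$, and decreases strictly afterwards.

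If the gap is nonnegative, then $x_i<\beta$, and we move $x_i$ to $x_*$. If it is negative, then $x_{i-1}>0$, and we move $x_{i-1}$ to $x_*$. In both cases $a_i$ decreases and the gap moves away from zero, while the mass vector of one neighbour is multiplied by a factor greater than one. By (3), neither kernel decreases. By (4), the sum does not decrease.

The cells are now $k_-\ge1$ multiples of $v_-$ and $k_+\ge1$ multiples of $v_+$. In each group the multipliers sum to one, and $k_-+k_+\le k$. For $0<c\le1$, the inequality $e^{y/c}-1\ge(e^y-1)/c$ gives $\lambda_{cv+\mathbf 1}\le c\lambda_{v+\mathbf 1}$. By (4) and (9), the first group contributes at most
$$k_-\ell_t(m)+r_t(v_-+\mathbf 1)=r_t(v_-)+(k_--1)\ell_t(m).$$
Likewise, the second contributes at most $r_t(v_+)+(k_+-1)\ell_t(M)$. This proves the upper bound. By (9), the bound is approached by splitting $k-2$ cells of vanishing mass from the group with the larger value of $\ell_t$. ■

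**Example 5.3** Take $\beta=1$ and $0<\gamma<1$. Let $h=\gamma$ on a set of $\eta_1$-mass $1/2$ and $h=2-\gamma$ elsewhere, as in Examples 3.3 and 3.11 of Ruggeri (2010). For $t=0$ and $t=1/2$ we have $\ell_t(\gamma)\ge\ell_t(2-\gamma)$. Theorem 5.2 and the reflection formula for $\Gamma$ give the Kullback-Leibler distance
$$d_{0,k}(P,Q)=-\log\sin\frac{\pi\gamma}2+(k-2)(\gamma-1-\log\gamma)$$
and the squared Hellinger distance
$$2-2\,\frac{\sqrt{\sin(\pi\gamma/2)}}{\sin(\pi(1+\gamma)/4)}\left(\frac{2\sqrt\gamma}{1+\gamma}\right)^{k-2}.$$
Table 1 gives some values. Those for $k=2$ agree with Ruggeri's tables.

Table 1. Distances for $\gamma=0.5$.

| $k$ | 2 | 3 | 5 | 10 |
|---|---|---|---|---|
| Hellinger | 0.42 | 0.53 | 0.69 | 0.93 |
| Kullback-Leibler | 0.35 | 0.54 | 0.93 | 1.89 |

## 6. Posterior Distances and Their Limit

For the divergences $D_t$, the maximisation over the counts in (8) is explicit: it suffices to put all observations in one cell. Define
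$$d^\infty_{t,k}=\sup_{x\in\mathcal T_k}\ \max_{1\le j\le k}\ \sum_{i\ne j}r_t(v_i(x)).$$

**Theorem 6.1** Let $\eta_1,\eta_2$ be nonatomic and mutually absolutely continuous, and let $t\in[0,1]$. For every sample of size $n\ge1$,
$$d_{t,k}(P_n,Q_n)=\sup_{x\in\mathcal T_k}\max_{1\le j\le k}\Big\{\sum_{i\ne j}r_t(v_i(x))+r_t(v_j(x)+n\mathbf 1)\Big\}-r_t(\beta_1+n,\beta_2+n).\tag{11}$$
In particular, the distance depends on the sample only through its size. Moreover,
$$d^\infty_{t,k}-\frac{\Delta^2}n\le d_{t,k}(P_n,Q_n)\le d^\infty_{t,k}+\frac{\Delta^2}n,$$
and the limit satisfies $d^\infty_{t,k}\ge(k-1)L_t$. It is therefore positive whenever $\eta_1\ne\eta_2$.

**Proof** For fixed $x$, the right side of (5) is convex in $\nu$ on the simplex $\{\nu_i\ge0,\ \sum_i\nu_i=n\}$. Its maximum is attained at a vertex, and all vertices belong to $\mathcal N_k$. Thus (8) gives (11).

By (10), both $r_t(v_j(x)+n\mathbf 1)$ and $r_t(\beta_1+n,\beta_2+n)$ lie in $[0,\Delta^2/n]$. This gives the two inequalities. The bound on the limit follows from Theorem 5.1. ■

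Theorems 7.3 and 7.5 of Ruggeri (2010) state that the posterior Hellinger and Kullback-Leibler distances tend to zero. Their proofs treat a fixed set $A$. Theorem 6.1 shows that the conclusion does not pass to the supremum over $A$, because a set can be chosen to avoid the observations.

**Example 6.2** (Example 5.3 continued) For $\gamma=0.5$ and $k=2$, the prior Hellinger and Kullback-Leibler distances are about $0.42$ and $0.35$. By Theorem 5.1, no sample can bring them below $(2-4\sqrt2/3)^{1/2}\approx0.338$ and $\log2-1/2\approx0.193$, respectively.

## 7. Discussion

For nonatomic parameters, Theorem 3.5 replaces a search over all partitions by a search over $k-1$ points of the concentration function and, after sampling, finitely many count vectors. The dominating ordered partition depends on the initial partition but not on the divergence. The best cut points may still depend on the divergence, and we do not claim that the supremum over them is attained.

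The proof relies on the form (3) of the kernel associated with the gamma function, so it does not cover Pólya trees or Pitman-Yor processes. Nor does it cover the Prohorov and Wasserstein distances, which can increase under Markov kernels. Whether ordered partitions remain extremal in those settings is left open.
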